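# ONLINE GUARANTEES FROM DISAGREEING SPARSE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several algorithms are run on the measurements $u=\Phi x^*+n$ of a $K$-sparse vector, where $\Phi\in\mathbb R^{M\times N}$ and $\|n\|\le\epsilon$. They return $\ell$ vectors that are $K$-sparse, fit the data within $\epsilon$, and lie far apart. Must one of them be close to $x^*$? For a single output, the answer is governed by the lower restricted isometry constant $\mu_{2K}$, while an oracle that knows the support pays only $\mu_K$. We show that, for Gaussian $\Phi$, the constant governing $\ell$ outputs is $\mu_{K'}$ with $K'=(1+1/\ell)K$. When the worst-case noise amplification is large, it equals $(N/K)^{(1+o(1))K'/(M-K')}$ for every fixed $\ell$. When it is bounded, lists of bounded size approach the oracle constant exactly.

***Index Terms***— online performance guarantees, list decoding, restricted isometry property, compressive sensing

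## 1. INTRODUCTION

In sparse recovery, we estimate $x^*\in\mathbb R^N$ from $M<N$ observations

$$u=\Phi x^*+n. \tag{1}$$

Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. The restricted isometry property (RIP) concerns the best constants $\mu_s$ and $L_s$ in

$$\mu_s\|v\|^2\le\|\Phi v\|^2\le L_s\|v\|^2,\qquad v\in\Sigma_s. \tag{2}$$

Giryes and Cevher [1] bound the error of an algorithm after it has run, using the sparsity and data error of its output. Their online bound depends on $\mu_{2K}$, whereas their oracle benchmark depends on $\mu_K$. For random matrices, this difference is worth a factor of two in the number of measurements. They also observe that different software packages return different solutions, and ask how to choose among them.

We ask what the disagreement itself certifies. Write

$$\mathcal F(u,\epsilon)=\{x\in\Sigma_K:\|u-\Phi x\|\le\epsilon\}.$$

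Let $R_\ell$ be the smallest number such that, for all $u$ and $\epsilon>0$, any $\ell+1$ points of $\mathcal F(u,\epsilon)$ include two within distance $R_\ell\epsilon$. If $\ell$ feasible outputs are pairwise farther apart than this, then every feasible $x^*$ is within $R_\ell\epsilon$ of one of them. In any case, $\ell$ balls of that radius cover $\mathcal F(u,\epsilon)$.

For one output, $R_1=2/\sqrt{\mu_{2K}}$. Our main result is that Gaussian matrices satisfy

$$R_\ell=\mu_{K'}^{-1/2+o(1)}=\Big(\frac NK\Big)^{(1+o(1))\frac{K'}{M-K'}},\qquad K'=\Big(1+\frac1\ell\Big)K, \tag{3}$$

when $K$ and the right side tend to infinity and $M/K'$ stays bounded away from one from above. For instance, with $M=3K$, a second output lowers the amplification from about $(N/K)^2$ to about $N/K$.

Section 2 gives a lower bound for all matrices, reviews earlier work, and proves a probabilistic lemma. Section 3 states the guarantees, Section 4 gives two examples, and Section 5 concludes. The main proofs are in Appendix A.

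## 2. PRELIMINARIES

An oracle that applies least squares on the true support has worst-case error $\epsilon/\sqrt{\mu_K}$. The corresponding limit for lists follows from the construction behind the generalized Singleton bound of coding theory [2].

**Lemma 1.** *If $K'\le N$, every matrix satisfies $R_\ell\ge 2/(\ell\sqrt{\mu_{K'}})$.*

*Proof.* Let $v$ be a unit vector attaining $\mu_{K'}$, supported in a set of size $K+\lfloor K/\ell\rfloor$. Choose disjoint subsets $I_0,\dots,I_\ell$ of this set, each of size $\lfloor K/\ell\rfloor$. For $0\le j\le \ell$, the vector $x_j=jv-\sum_a a\,v_{I_a}$ vanishes on $I_j$, so it is $K$-sparse. These vectors are at least $1$ apart, and their images lie in a ball of radius $\ell\|\Phi v\|/2$. $\square$

Abo Khamis, Gilbert, Ngo and Rudra [3] introduced list versions of sparse approximation, going beyond the uniqueness limits set by coherence and spark. The noiseless threshold follows from Brakensiek, Gopi and Makam [4]: a generic matrix has no $\ell+1$ distinct $K$-sparse vectors with the same image when $M\ge K'$. That result is algebraic and gives no estimate of noise amplification. Quantitative list-size bounds for random linear codes are known over finite fields [5, 6, 7, 8], where the linear constraints hold exactly. For $\ell=1$, bounds on Gaussian isometry constants appear in [9, 10], and exact limits for fixed $K$ in [11]. To our knowledge, the noise amplification has not been determined for any $\ell\ge2$.

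The difficulty is that $\ell+1$ supports carry entropy about $(\ell+1)K\log(N/K)$, while a nearly collinear list imposes only $M$ effective constraints on $\Phi$. A direct union bound thus loses at least a factor $\ell$ in the exponent. Over finite fields, one handles degenerate lists by testing their linear images [12]. We borrow that idea. However, a real list can have a different dimension at every scale, and the tests must account for all scales together.

From now on, $\ell$ is fixed and $\Phi$ has independent $\mathcal N(0,1/M)$ entries. The letter $C$ denotes constants depending only on $\ell$. Put

$$\lambda=2+\frac{K\log(N/K)}M,\qquad V(Z)=\tfrac12\log\det(I+Z^TZ).$$

For a fixed matrix $Z$ and $\theta>0$, Gaussian integration gives

$$\mathbb E\exp\big(-\tfrac{\theta M}2\|\Phi Z\|_F^2\big)=\det(I+\theta Z^TZ)^{-M/2}. \tag{4}$$

**Lemma 2.** *Let $K\le M$. With probability at least $1-2e^{-M}$, we have $L_{(\ell+1)K}\le C\lambda$ and the following holds. Let $Z\in\mathbb R^{N\times\ell}$ vanish outside $g=2^{\ell+1}-1$ disjoint, possibly empty, blocks of rows $Z_1,\dots,Z_g$. Suppose that $Z_a$ has $k_a$ rows and $k=\sum_a k_a\le(\ell+1)K$. Then*

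$$MV(Z)\le\sum_a(k_a+\ell)V(Z_a)+k\log\frac NK+\frac M\lambda\|\Phi Z\|_F^2+CM\log\lambda. \tag{5}$$

*Proof.* A fixed submatrix with $s$ columns has norm above $1+\sqrt{s/M}+t$ with probability at most $e^{-Mt^2/2}$ [13]. A union bound gives the first claim, with failure probability at most $e^{-M}$.

For $p\ge1$, the normalization of the matrix $t$-distribution [14] reads

$$\int_{\mathbb R^{p\times\ell}}e^{-(p+\ell)V(W)}dW=\pi^{p\ell/2}\prod_{i=1}^\ell\frac{\Gamma(i/2)}{\Gamma((p+i)/2)}\le K^{-p\ell/2}e^{CK},$$

where we used $y^a\le e^y\,\Gamma(a+1)$. The function $V$ is $C$-Lipschitz in the Frobenius norm. For $p\le(\ell+1)K$, the cells of the grid $(K^{-1/2}\mathbb Z)^{p\times\ell}$ have diameter at most $C$. Hence the sum of $e^{-(p+\ell)V(W)}$ over this grid is at most $e^{CK}$.

Give each choice of blocks and grid matrix $Z$ the weight $(K/N)^k\prod_a e^{-(k_a+\ell)V(Z_a)}$. The total weight is at most $(1+gK/N)^Ne^{CK}\le e^{CK}$. By (4), each variable

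$$\lambda^{-\ell M/2}\exp\big(MV(Z)-\tfrac M{2\lambda}\|\Phi Z\|_F^2\big)$$

has mean at most one. With probability at least $1-e^{-M}$, their weighted sum, and therefore each of its terms, is at most $e^{CK+M}$. This proves (5) on the grid, with $M/(2\lambda)$ in place of $M/\lambda$. Rounding a general $Z$ changes each $V$ by at most $C$ and changes $\|\Phi Z\|_F$ by at most $C\sqrt\lambda$. $\square$

## 3. ONLINE GUARANTEES

The first bound is non-asymptotic and allows the solutions to have different sparsities.

**Theorem 3.** *Let $c_\ell=(\ell+1)2^\ell$ and $M>K'+c_\ell$. Define $R$ by*

$$\log R=\frac{K'\log(N/K)+CM\log\lambda}{M-K'-c_\ell}. \tag{6}$$

*With probability at least $1-2e^{-M}$, the following holds for all $u$ and $\epsilon>0$. If $x_0,\dots,x_\ell$ have at most $(\ell+1)K$ nonzero entries in total, and $\|u-\Phi x_j\|\le\epsilon$ for every $j$, then two of them are within $R\epsilon$. In particular, $R_\ell\le R$.*

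The leading term in (6) is exact for every list size.

**Theorem 4.** *Fix $\ell\ge1$ and $\eta>0$. Suppose that $K\to\infty$, $M\ge(1+\eta)K'$, and $E=K'\log(N/K)/(M-K')\to\infty$. Then, in probability,*

$$\frac{\log R_\ell}{E}\to1,\qquad \frac{\log\mu_{K'}^{-1/2}}{E}\to1.$$

When $M$ is proportional to $K\log(N/K)$, the amplification is bounded and its constant matters. Here we find the exact radius attainable with bounded lists.

**Theorem 5.** *Suppose that $K\to\infty$, $N/K\to\infty$, and $2K\log(N/K)/M\to\alpha\in(0,\infty)$. Let $\mu\in(0,1)$ solve $\mu-1-\log\mu=\alpha$. Then $\mu_K\to\mu$ in probability. Moreover:*

1. *For each $r>\mu^{-1/2}$ there is $\ell=\ell(r,\alpha)$ such that, with probability tending to one, every $\mathcal F(u,\epsilon)$ is covered by $\ell$ balls of radius $r\epsilon$.*
2. *For each $r<\mu^{-1/2}$ and each fixed $\ell$, the probability of this event tends to zero.*

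A single ball needs radius at least $\epsilon/\sqrt{\mu_{2K}}$. A single estimate therefore needs twice as many measurements to match the limiting accuracy of bounded lists.

Finally, we state the guarantee for algorithm outputs and arbitrary signals. Let $x_K^*$ be a best $K$-term approximation of $x^*$, and let $\nu=\|x^*-x_K^*\|+\|x^*-x_K^*\|_1/\sqrt K$ be the irrecoverable energy.

**Theorem 6.** *Assume the event of Theorem 3, and let $\epsilon>0$ satisfy $\epsilon\ge\|n\|+\sqrt{L_K}\,\nu$. Suppose that $\hat x_1,\dots,\hat x_\ell$ have average sparsity at most $K$, satisfy $\|u-\Phi\hat x_j\|\le\epsilon$, and are pairwise more than $R\epsilon$ apart. Then*

$$\min_j\|\hat x_j-x^*\|\le R\epsilon+\|x^*-x_K^*\|.$$

Indeed, Proposition 3.5 of [15] gives $\|\Phi(x^*-x_K^*)\|\le\sqrt{L_K}\,\nu$, so Theorem 3 applies with $x_0=x_K^*$. The signal, the noise and the outputs may all depend on $\Phi$.

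## 4. EXAMPLES

**Exact sparsity example.** Let $M/K$ be fixed while $K$ and $N/K$ grow. The table gives the limit of $\log R_\ell/\log(N/K)$ from Theorem 4 and Lemma 1. The last column is the exponent of $\mu_K^{-1/2}$, obtained from Theorem 4 with $\ell=1$ and half the sparsity.

| $M/K$ | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=5$ | oracle |
|---|---|---|---|---|---|
| $7/4$ | $\infty$ | $6$ | $16/5$ | $24/11$ | $4/3$ |
| $3$ | $2$ | $1$ | $4/5$ | $2/3$ | $1/2$ |
| $4$ | $1$ | $3/5$ | $1/2$ | $3/7$ | $1/3$ |

**Restricted isometry example.** The upper bound does not follow from RIP of order $K'$. Divide $N=pK$ coordinates into $p>\ell$ blocks of size $K$, with indicators $b_1,\dots,b_p$. Choose $\Phi$ with the positive semidefinite Gram matrix

$$\Phi^T\Phi=I-\frac1K\sum_j b_jb_j^T+\frac1{2K}\mathbf 1\mathbf 1^T.$$

All entries of $\Phi^T\Phi-I$ equal $\pm1/(2K)$. Thus $\mu_{K'}\ge1/4$ and $L_{K'}\le7/4$ for $\ell\ge2$. Yet all the $b_j$ have the same image, so $R_\ell=\infty$.

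## 5. CONCLUSIONS

Disagreement among outputs is usable online information. For Gaussian matrices, $\ell$ distant solutions replace $\mu_{2K}$ by $\mu_{(1+1/\ell)K}$ to leading order in the exponent, and bounded lists approach the oracle constant. The results are worst-case guarantees and give no fast method for finding the list. The constant $C$ in (6) is not explicit. We have not determined the exact value of $R_\ell$ for fixed $\ell\ge2$ in the regime of Theorem 5.

## A. PROOFS OF THEOREMS 3, 4 AND 5

### A.1. Proof of Theorem 3

Let $J=\{0,\dots,\ell\}$. The following deterministic lemma supplies the tests for Lemma 2. Its point is that a coordinate used by $p$ solutions matters in at most $p$ tests.

**Lemma 7.** *Let $X$ be a real matrix whose columns, indexed by $J$, are pairwise at distance at least $D\ge1$. Suppose its rows are divided into blocks $X_Y$, $\emptyset\ne Y\subseteq J$, where $X_Y$ vanishes outside the columns in $Y$. There are $B_0,\dots,B_\ell\in\mathbb R^{J\times\ell}$ with $\mathbf 1^TB_m=0$ and $\|B_m\|_F\le C$ such that:*

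- *(a) $\sum_mV(XB_m)\ge\ell\log D-C$;*
- *(b) $\sum_mV(X_YB_m)\le|Y|\log D+C$ for every $Y$;*
- *(c) $\|X_YB_m\|_F\le C$ whenever $m\ge|Y|$.*

Assume the event of Lemma 2 and scale to $\epsilon=1$. Let $X=[x_0,\dots,x_\ell]$ have minimum column distance $D$. We may assume $D\ge1$. Let $X_Y$ consist of the $k_Y$ rows with support exactly $Y$; zero rows play no role. Then

$$\sum_Y|Y|k_Y\le\ell K',\qquad \sum_Y|Y|=c_\ell.$$

Since $\Phi XB_m=(\Phi X-u\mathbf 1^T)B_m$, we have $\|\Phi XB_m\|_F\le C$. Obtain $Z_m$ from $XB_m$ by setting the blocks with $|Y|\le m$ to zero. By (c), $\|Z_m-XB_m\|_F\le C$, and hence $\|\Phi Z_m\|_F^2\le C\lambda$. Applying (5) to $Z_m$ gives

$$MV(XB_m)\le\sum_Y(k_Y+\ell)V(X_YB_m)+\log\frac NK\sum_{|Y|>m}k_Y+CM\log\lambda.$$

Sum over $m$ and use (a) and (b):

$$\ell M\log D\le\ell(K'+c_\ell)\log D+\ell K'\log\frac NK+CM\log\lambda.$$

This gives $D\le R$. $\square$

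### A.2. Proof of Lemma 7

We replace magnitudes by pole orders of power series. We then obtain the tests from a Krylov filtration, and pass from one scale to the next by its Rees module. Both are classical constructions.

**Step 1: reduction to power series.** The statement involves $X_Y$ only through $X_Y^TX_Y$, so we may take every $X_Y$ square. After exponentiating (a) and (b), the lemma is a first-order sentence: there is a constant such that, for all $X$ and $D$, some $B_0,\dots,B_\ell$ satisfy certain polynomial inequalities.

By Tarski's transfer principle [16], it suffices to prove this sentence over the real closed field of real Puiseux series. There we may choose the constant infinitely large. It is therefore enough to obtain the inequalities with a real constant that depends on $X$ and $D$.

The given entries lie in $\mathbb K=\mathbb R((z))$, where $z$ is a root of the Puiseux variable. The elements of $\mathbb K$ bounded by real numbers form the ring $\mathcal O=\mathbb R[[z]]$. Let $q\ge0$ be the pole order of $D$. All dimensions below are over $\mathbb R$.

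For a matrix $Z$ with $\ell$ columns, let $e(Z)$ be the dimension of the $\mathcal O$-module generated by its rows in $\mathbb K^\ell/\mathcal O^\ell$. The determinant $\det(I+Z^TZ)$ is the sum of the squares of all minors of $Z$, including the empty one. By the Smith normal form, its pole order is $2e(Z)$. We therefore need matrices $B_m$ over $\mathcal O$, with $\mathbf 1^TB_m=0$, such that

$$\sum_me(XB_m)\ge\ell q,\qquad \sum_me(X_YB_m)\le|Y|q,\qquad e(X_YB_m)=0\ \ (m\ge|Y|). \tag{7}$$

**Step 2: models of clusters.** Let $\Lambda\subseteq\mathbb K^J$ be the $\mathcal O$-module generated by the rows of $X$, by $\mathcal O^J$, and by $\mathbb K\mathbf 1$. Choose a generic real combination $t$ of the rows. For $i\ne j$, the difference $t_i-t_j$ has pole order at least $q$, and

$$v_i-v_j\in(t_i-t_j)\mathcal O\qquad\text{for all }v\in\Lambda. \tag{8}$$

A *cluster* of radius $\rho=z^{-p}$, $p\ge q$, is a nonempty $H\subseteq J$ having a center $c\in\mathbb K$ such that $\tau_j=(t_j-c)/\rho\in\mathcal O$ for all $j\in H$. Put $\Lambda(H,\rho)=\Lambda|_H\cap\rho\,\mathcal O^H$. For $Y\subseteq H$, let $\Lambda_Y(H,\rho)$ consist of its elements supported in $Y$.

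A *model* of the cluster consists of an $\mathcal O$-module $S$, an endomorphism $T$ of $S$, and an $\mathcal O$-linear map $\iota:\Lambda(H,\rho)\to S$, with three properties.

- **(M1)** $\dim S=|H|q$, $\ z^qS=0$, and $S=\mathcal O[T]\,\iota\Lambda(H,\rho)$.
- **(M2)** $\iota(\mathcal O^H)=0$ and $T\iota(\rho\mathbf 1)=\iota(t-c\mathbf 1)$.
- **(M3)** For $Y\subseteq H$, the module $S_Y=\mathcal O[T]\,\iota\Lambda_Y(H,\rho)$ has dimension at most $|Y|q$ and is annihilated by $P_Y(T)=\prod_{j\in Y}(T-\tau_j)$.

A change of center is absorbed by adding a scalar in $\mathcal O$ to $T$. For $m\ge0$, define

$$F_m=\sum_{i=0}^mT^i\iota\Lambda(H,\rho),\qquad F_m^Y=\sum_{i=0}^mT^i\iota\Lambda_Y(H,\rho),$$

and put $F_{-1}=\mathcal O\,\iota(\rho\mathbf 1)$ and $F_{-1}^Y=0$. By (M2), $TF_m\subseteq F_{m+1}$ holds for every $m\ge-1$. We build models by three operations.

*Starting.* A singleton $\{j\}$ of radius $\rho=z^{-q}$ and center $t_j$ has the model $S=\rho\mathcal O/\mathcal O$, with $T=0$ and $\iota$ the quotient map.

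*Merging.* Suppose that disjoint clusters $H_a$ of radius $\rho$ have models $(S_a,T_a,\iota_a)$, and that $(t_i-t_j)/\rho$ is a unit whenever $i,j$ lie in different clusters. For their union $H$, choose a common center, take the direct sum of the models, and set $\iota v=(\iota_a(v|_{H_a}))_a$.

By (8), each restriction $\Lambda(H,\rho)\to\Lambda(H_a,\rho)$ is onto. The polynomials $P_{H_a}$ annihilate the respective summands and are pairwise comaximal over $\mathcal O$. By the Chinese remainder theorem, the projections onto the summands are polynomials in $T$. This proves (M1). Property (M2) is inherited, and (M3) follows from $S_Y\subseteq\bigoplus_a(S_a)_{Y\cap H_a}$.

*Enlarging.* Given a model of radius $\rho$, we construct one of radius $\rho'=\rho/z$. With a new variable $h$, put

$$Q=\bigoplus_{m\ge-1}F_mh^m,\qquad S'=Q/(h-z)Q,\qquad T'=hT.$$

The filtration exhausts $S$, so $Q$ is a free $\mathbb R[h]$-module of rank $\dim S$. Multiplication by $z$ is a nilpotent endomorphism of $Q$. Hence $\det(h-z)=h^{\dim S}$, and therefore

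$$\dim S'=\dim S. \tag{9}$$

By (8), $\Lambda(H,\rho')=\Lambda(H,\rho)+\mathcal O\rho'\mathbf 1$, and the two summands intersect in $\mathcal O\rho\mathbf 1$. Define

$$\iota'v=(\iota v)h^0\quad\text{for }v\in\Lambda(H,\rho),\qquad \iota'(\rho'\mathbf 1)=\iota(\rho\mathbf 1)h^{-1}.$$

These definitions agree on the intersection, because $h$ and $z$ act identically on $S'$. The module $Q$ is killed by $z^q$ and is generated over $\mathcal O[h,hT]$ by $F_{-1}h^{-1}$ and $F_0$. This gives (M1). Also $\iota'(\mathcal O^H)=0$ and $T'\iota'(\rho'\mathbf 1)=T\iota(\rho\mathbf 1)h^0$, which gives (M2).

For (M3), the new values of $\tau_j$ are $z\tau_j$. The operator $\prod_{j\in Y}(T'-z\tau_j)$ on $S'$ is induced by $h^{|Y|}P_Y(T)$. This settles $Y=H$. If $Y\ne H$, then (8) gives $\Lambda_Y(H,\rho')=\Lambda_Y(H,\rho)$, since these vectors vanish somewhere on $H$. Thus $S'_Y$ is the image of $Q_Y=\bigoplus_{m\ge0}F_m^Yh^m$, which $P_Y(T)$ annihilates. It is a quotient of $Q_Y/(h-z)Q_Y$, whose dimension is $\dim S_Y$ by the argument for (9). So (M3) holds.

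Start with the singletons and merge them into the classes of the relation $t_i-t_j\in z^{-q}\mathcal O$. Then repeatedly enlarge all clusters and merge those whose differences lie in the new $\rho\mathcal O$. We obtain a model of $J$, with $\rho$ so large that $\tilde\Lambda=\Lambda(J,\rho)$ contains every row of $X$. Write $\tilde\Lambda_Y=\Lambda_Y(J,\rho)$.

**Step 3: the tests.** For $0\le m\le\ell$, set

$$A_m=\{v\in\tilde\Lambda:T^m\iota v\in F_{m-1}\}.$$

By (M2), $A_m$ contains $\mathcal O^J$ and $\rho\mathbf 1$. Its image in $\mathbb K^J/\mathbb K\mathbf 1$ is therefore a free $\mathcal O$-module of rank $\ell$. Let $v\mapsto vB_m$ give the coordinates of a row vector in a basis of this image. Then $B_m$ has entries in $\mathcal O$ and annihilates constant rows. For $v\in\tilde\Lambda$, we have $vB_m\in\mathcal O^\ell$ exactly when $v\in A_m$. Consequently,

$$e(XB_m)=\dim(\tilde\Lambda/A_m)=\dim(F_m/F_{m-1}).$$

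Since $P_J$ is monic of degree $\ell+1$, we have $F_\ell=S$. Also $\dim F_{-1}\le q$, as $F_{-1}$ is cyclic and killed by $z^q$. Summing over $m$ proves the first part of (7). Similarly,

$$e(X_YB_m)\le\dim\big(\tilde\Lambda_Y/(\tilde\Lambda_Y\cap A_m)\big)\le\dim(F_m^Y/F_{m-1}^Y),$$

because $F_{m-1}^Y\subseteq F_{m-1}$. By (M3), the last dimensions sum to at most $|Y|q$ and vanish for $m\ge|Y|$. This proves (7). $\square$

### A.3. Proof of Theorem 4

Since $\lambda\le2+E$, Theorem 3 gives $\log R_\ell\le(1+o(1))E$ with probability tending to one. By Lemma 1, it remains to show that $\log\mu_{K'}^{-1/2}\ge(1-o(1))E$. We use the second moment method for a negatively spiked covariance model, as in [17].

Put $s=\lfloor K'\rfloor$ and $b=\lfloor N/s\rfloor$. The hypotheses imply $b\to\infty$ and $M/s=o(\log b)$. Fix $\gamma\in(0,1/2)$ and let

$$\delta=b^{-(1-2\gamma)s/(M-s+3)}.$$

Draw a unit vector $v$ as follows. Choose one coordinate uniformly from each of $s$ disjoint groups of size $b$. Give these coordinates independent uniform values in $[-2,-1]\cup[1,2]$, and normalize. The nonzero entries satisfy $1/(4s)\le v_i^2\le4/s$.

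Let $\mathcal L$ be the likelihood ratio of $\Phi(I-(1-\delta)vv^T)$ with respect to $\Phi$. Let $w$ be an independent copy of $v$, and put $\omega=\langle v,w\rangle$. By (4),

$$\mathbb E\mathcal L^2=\mathbb E\big(1-(1-\delta^2)^2\omega^2\big)^{-M/2}. \tag{10}$$

The number $j$ of coordinates shared by $v$ and $w$ is binomial with parameters $s$ and $1/b$. We split (10) according to $j$.

*Large overlap, $j>(1-\gamma)s$.* The integrand is at most $\delta^{-(M-s+3)}(1-\omega^2)^{-(s-3)/2}$. Before normalization, $v$ has density at most $2^{-s}$ in a ball of radius $2\sqrt s$. Given its support, $v$ thus has density at most $(2\pi e)^{s/2}$ relative to the uniform law on the sphere. A coordinate of a uniform unit vector has density at most $\sqrt s\,(1-x^2)^{(s-3)/2}$. Hence the conditional mean of $(1-\omega^2)^{-(s-3)/2}$ is at most $C^s$. This range contributes at most

$$2^sb^{-(1-\gamma)s}C^s\delta^{-(M-s+3)}=(2Cb^{-\gamma})^s\to0.$$

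In the other two ranges $\omega^2\le1-\gamma/4$, so the integrand is at most $\exp(2M\omega^2/\gamma)$.

*Intermediate overlap, $s/\sqrt b<j\le(1-\gamma)s$.* The value $j$ has probability at most $(e/\sqrt b)^j$, and $\omega^2\le16j/s$. The contribution is at most $\sum_{j\ge1}\big(e^{1+32M/(\gamma s)}/\sqrt b\big)^j\to0$.

*Small overlap, $j\le s/\sqrt b$.* Given the magnitudes, $\omega$ is a sum of independent signs whose squared coefficients total at most $16/(s\sqrt b)$. The standard sub-Gaussian estimate bounds the contribution by $\big(1-64M/(\gamma s\sqrt b)\big)^{-1/2}\to1$.

Thus $\mathbb E\mathcal L^2\to1$, and the total variation distance between the two matrix laws tends to zero. The modified matrix sends $v$ to $\delta\Phi v$. It follows that $\mu_s\le4\delta^2$ with probability tending to one under either law. Finally, $\log(1/\delta)=(1-2\gamma+o(1))E$, and $\gamma$ is arbitrary. $\square$

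### A.4. Proof of Theorem 5

Here $K=o(M)$. Fix $d$, $p$ and $\theta>0$. Consider the $N\times d$ matrices with at most $pK$ nonzero rows and Frobenius norm below a fixed bound. They have a $(K/M)$-net of cardinality at most $\exp(M(p\alpha/2+o(1)))$. Apply (4) and Markov's inequality on this net, and extend using $L_{2pK}=O(1)$. With probability tending to one, all these matrices satisfy

$$\log\det(I+\theta Z^TZ)\le\theta\|\Phi Z\|_F^2+p\alpha+o(1). \tag{11}$$

Taking $d=p=1$ and $\theta=1/\mu-1$ gives $\mu_K\ge\mu-o(1)$.

*Covering.* As in the argument of Zyablov and Pinsker [18], we look for an independent sublist. Scale to $\epsilon=1$. By Theorem 3 with $\ell=1$, all feasible sets have diameter bounded in terms of $\alpha$. Choose $\mu^{-1/2}<r'<r$ and $\theta=1-\mu$. Since $\log(1+\theta/\mu)=\theta+\alpha$, we can fix $d$ so large that

$$d\log\big(1+\theta r'^2(d+1)^{-1/d}\big)>(d+1)(\theta+\alpha). \tag{12}$$

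Suppose a feasible set contains $x_0,\dots,x_d$, each at distance at least $r'$ from the affine hull of its predecessors. Put $Z=[x_0,\dots,x_d]B$, where the columns of $B$ form an orthonormal basis of $\mathbf 1^\perp$. Then $Z$ is bounded, $\|\Phi Z\|_F^2\le d+1$, and $\det(Z^TZ)\ge r'^{2d}/(d+1)$. By Minkowski's determinant inequality, $\log\det(I+\theta Z^TZ)$ is at least the left side of (12). This contradicts (11) with $p=d+1$.

Every feasible set therefore lies within $r'$ of an affine subspace of dimension less than $d$. Its projection onto that subspace is covered by a bounded number of balls of radius $r-r'$. This proves part 1.

*Converse.* We use the greedy selection rule of sparse regression codes [19]. Fix integers $p$ and $k$. Take $p$ disjoint collections of columns, each made of $K$ groups of size $\lfloor N/(pK)\rfloor$. Within a collection, start with a coordinate vector $v$ and perform $k$ stages.

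At each stage, take $\lfloor(K-1)/k\rfloor$ fresh groups, and select from each the column with the largest inner product with $\Phi v$. Let $w$ be the normalized indicator of the selected columns. In probability, the component of $\Phi w$ along $\Phi v$ tends to $\sqrt{\alpha/k}$. The orthogonal component is unaffected by the selection, so its norm tends to one. Replace $v$ by the unit vector in the span of $v$ and $w$ with the shortest image.

Let $m_i$ be the limit of $\|\Phi v\|^2$ after stage $i$, with $m_0=1$. The limiting Gram matrix of $\Phi v$ and $\Phi w$ has determinant $m_i$ and trace $1+m_i+\alpha/k$. Therefore

$$(m_i-m_{i+1})(1/m_{i+1}-1)=\alpha/k,\qquad 0<m_i-m_{i+1}\le\sqrt{\alpha/k}.$$

Comparing the sum of these identities with an integral gives

$$m_k-1-\log m_k=\int_{m_k}^1\Big(\frac1x-1\Big)dx\ge\alpha-\frac{\sqrt{\alpha/k}}{m_k}.$$

Hence $\limsup_k m_k\le\mu$, which completes the proof that $\mu_K\to\mu$.

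For any $\xi>0$, the $p$ collections now supply, with probability tending to one, $p$ orthogonal vectors of squared norm $1/(\mu+\xi)$ in $\mathcal F(0,1)$. In a cover by $\ell$ balls, one ball contains at least $p/\ell$ of them. Its squared radius is at least $(1-\ell/p)/(\mu+\xi)$. Taking $p$ large and $\xi$ small proves part 2. $\square$

## B. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *ICASSP*, 2011.

[2] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," in *STOC*, 2020.

[3] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, "Sparse approximation, list decoding, and uncertainty principles," arXiv:1404.5190, 2014.

[4] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *STOC*, 2023.

[5] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," in *STOC*, 2024.

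[6] V. Guruswami, S. Li, and M. Singhal, "Average-radius list-decodability of random linear codes," arXiv:2608.22663, 2026.

[7] C. Yuan and R. Zhu, "List size bounds for random linear codes: List decoding and average radius list decoding," arXiv:2609.01070, 2026.

[8] S. Silas, "The list size of random linear and LDPC codes at capacity," arXiv:2609.06570, 2026.

[9] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?," *SIAM Review*, vol. 53, 2011.

[10] B. Bah and J. Tanner, "Bounds of restricted isometry constants in extreme asymptotics: Formulae for Gaussian matrices," arXiv:1207.4883, 2012.

[11] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154, 2026.

[12] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *FOCS*, 2020.

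[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*, ch. 4, Chapman & Hall/CRC, 2000.

[15] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, 2009.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., ch. 2, Springer, 2006.

[17] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Annals of Statistics*, vol. 46, 2018.

[18] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Problemy Peredachi Informatsii*, vol. 17, 1981.

[19] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," arXiv:1212.1707, 2012.
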